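# A SHORT PROOF THAT STREAMING RESAMPLES ARE CLOSE TO FIXED-SIZE RESAMPLES

Claude

*Autonomous unpublished manuscript*

For i.i.d. data and a Donsker class of functions, a theorem of Chamandy, Muralidharan, Najmi and Naidu places the Poisson bootstrap process within Wasserstein distance $O_p(N^{-1/4})$ of the multinomial bootstrap process. It also places the streaming buckets process within $O_p(n^{-1/4})$ of subsampling with block size $n$. In both cases empty resamples are rejected. We prove the two statements by one elementary argument, in the stronger form of a finite-sample bound on the expected distance. The argument uses an identity between averages, a count of repeated draws and the variance of the resample size. It needs no envelope condition, and it avoids an invalid step in the original proof.

## 1. Introduction.

A resampling method that treats each unit of a data stream independently produces resamples of random size. Theorem 4 of Chamandy et al. (2012) says that this randomness has little effect on the resampled empirical process. We derive that theorem from three observations.

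1. *Nested draws.* A resample of size $n$ and one of random size $K$ can be read from the same sequence of draws. They then differ by a block of $d=|K-n|$ draws, and $d$ is typically of order at most $\sqrt n$.
2. *Few repeats.* So short a block contains $O(1)$ repeated units on average. Without them it is an i.i.d. sample from the population, provided we do not condition on the data.
3. *Monotonicity.* Averaging more draws cannot increase the expected error. A bound for the short block therefore applies to the longer resample too.

**1.1. *Mathematical framing.*** Let $\mathbf X_1,\mathbf X_2,\ldots$ be i.i.d. with law $F$, realized as the coordinates of a product space. The data are $\mathbf X=(\mathbf X_1,\ldots,\mathbf X_N)$, with empirical distribution $\hat F_N$. For a class $\mathcal F$ of $F$-integrable functions, write $\|\nu\|=\sup_{f\in\mathcal F}|\int f\,d\nu|$, and put

$$Z_i=\delta_{\mathbf X_i}-F,\qquad S_m=Z_1+\cdots+Z_m,\qquad C=\sup_{m\ge1}\frac{\mathbb E\|S_m\|}{\sqrt m}. \tag{1}$$

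We assume that $\mathcal F$ is $F$-Donsker: the $Z_i$ lie in $\ell^\infty(\mathcal F)$, and $S_m/\sqrt m$ converges weakly there to a tight limit. It is classical that $C$ is then finite, and Lemma 2 gives a direct proof.

The Wasserstein distance between two resampled processes is

$$\|G_1-G_2\|_{\mathcal W}=\sup_H\big|\mathbb E[H(G_1)\mid\mathbf X]-\mathbb E[H(G_2)\mid\mathbf X]\big|, \tag{2}$$

where $H$ ranges over all 1-Lipschitz real functions on $\ell^\infty(\mathcal F)$. Requiring $H$ to be bounded would only decrease it. Expectations of nonmeasurable suprema are outer expectations; see the end of the Appendix.

We describe a resample by indices $I_1,I_2,\ldots\in\{1,\ldots,N\}$ and a size $K$. The data, the index sequence and $K$ are mutually independent. The empirical distribution of the first $m$ draws, centred at $F$, is

$$A_m=\frac1m\sum_{j=1}^m Z_{I_j}. \tag{3}$$

**1.2. *Looking ahead.*** Sections 2 and 3 put the two methods in the form (3). Section 4 states the theorem and compares its proof with earlier arguments, and Section 5 notes what is left open. The proofs are in the Appendix.

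## 2. Streaming buckets.

Suppose there are $b\ge1$ buckets and that $n=N/b$ is an integer. Let $\rho$ be a uniform random permutation of $\{1,\ldots,N\}$, and let $K$ be $\mathsf{Binom}(N,1/b)$ conditioned to be positive. The disjoint block subsampling distribution $F_N^\bullet$ gives $\mathbf X_i$ the weight $\mathbb 1\{\rho(i)\le n\}/n$. The streaming buckets distribution $F_N^{\bullet\bullet}$ gives it the weight $\mathbb 1\{\rho(i)\le K\}/K$. With $I_j=\rho^{-1}(j)$,

$$F_N^\bullet=F+A_n,\qquad F_N^{\bullet\bullet}=F+A_K. \tag{4}$$

This coupling of Bernoulli sampling with simple random sampling goes back to Hájek (1960), who used it to compare real-valued sums in mean square. See also Chauvet (2015, Section 3.2).

## 3. The Poisson bootstrap.

The multinomial bootstrap distribution $F_N^\star$ is the empirical distribution of $N$ draws with replacement from the data. The Poisson bootstrap distribution $F_N^{\star\star}$ gives $\mathbf X_i$ the weight $m_i/\sum_jm_j$, where $m_1,\ldots,m_N$ are i.i.d. $\mathsf{Pois}(1)$ variables conditioned to have a positive sum.

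Given that their sum is $k$, the $m_i$ are distributed as the counts of $k$ uniform draws. So let the $I_j$ be i.i.d. uniform, let $K$ be $\mathsf{Pois}(N)$ conditioned to be positive, and set $n=N$. Since (2) depends only on the two conditional laws, we may take

$$F_N^\star=F+A_n,\qquad F_N^{\star\star}=F+A_K. \tag{5}$$

This coupling is also standard; see, for example, Trashorras and Wintenberger (2011). Chamandy et al. (2012) use both couplings, written in terms of weight vectors.

## 4. Comparison with non-streaming methods.

**4.1. *Empirical processes.*** The last assertion below is Theorem 4 of Chamandy et al. (2012).

**THEOREM 1.** *Let the data be i.i.d. with law $F$, and let $\mathcal F$ be $F$-Donsker. Define the four resampling distributions as in Sections 2 and 3, with empty resamples rejected. Then $C<\infty$, and the following hold.*

1. *(Poisson and multinomial bootstrap) For every $N\ge1$,*

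$$\mathbb E\,\big\|\sqrt N(F_N^{\star\star}-\hat F_N)-\sqrt N(F_N^\star-\hat F_N)\big\|_{\mathcal W}\le 5C\,N^{-1/4}. \tag{6}$$

2. *(Streaming buckets and subsampling) For all $N,b\ge1$ such that $n=N/b$ is an integer,*

$$\mathbb E\,\big\|\sqrt n(F_N^{\bullet\bullet}-\hat F_N)-\sqrt n(F_N^\bullet-\hat F_N)\big\|_{\mathcal W}\le 5C\,n^{-1/4}. \tag{7}$$

*In particular, the two distances are $O_p(N^{-1/4})$ and $O_p(n^{-1/4})$, however $b$ varies with $N$.*

**4.2. *Earlier arguments.*** The original proof estimates the Euclidean distance between the coupled weight vectors. This requires inverse moments of $K$, which are obtained from Poisson and binomial tail bounds. The proof then passes from weights to processes through an envelope of $\mathcal F$. Between its displays (105) and (106), however, it bounds an $\ell^1$ norm by an $\ell^2$ norm without the dimensional factor.

An envelope alone cannot give the theorem. Take $F$ uniform on $[0,1]$, $b=2$, and the non-Donsker class of all Borel indicators, whose envelope is 1. Uniform distributions on $K$ and on $n$ points are at distance at least $|K-n|/\max(K,n)\ge|K-n|/(2n)$. Given $\mathbf X$, let $H$ be the distance, truncated at 1, to the set of possible values of $\sqrt n(F_N^\bullet-\hat F_N)$. This $H$ shows that the distance in (7) is at least $\mathbb E\min\{1,|K-n|/(2\sqrt n)\}$, which has a positive limit by the central limit theorem. Some further input, such as Lemma 2, is therefore needed.

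The closest earlier result we know is that of Rao, Pathak and Koltchinskii (1997). They obtain the corresponding unscaled rate $N^{-3/4}$ for a different bootstrap of random size, which samples until a prescribed number of distinct units has appeared. The theorem of Præstgaard and Wellner (1993) covers general exchangeable weights, but gives no rate.

A natural repair of the original proof would use a maximal inequality for the bootstrap process. For general Donsker classes, the usual tools for this are symmetrization, Poissonization and multiplier inequalities (van der Vaart and Wellner, 1996, Sections 2.9 and 3.6). The proof below uses none of them, because it estimates resampled averages only at the short length $|K-n|$, where counting repeats is enough. It also needs no tail bound or inverse moment for $K$, because identity (11) divides only by the larger of the two sizes.

Two of its ingredients are familiar. Monotonicity of expected norms reflects the reverse martingale property of exchangeable averages. Separating distinct draws from repeats is a usual way to compare sampling with and without replacement (Chauvet, 2015, Section 4.2). The simplification comes from combining them through (11).

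## 5. Future work.

The proof uses the law of $K$ only through the inequality $\mathbb E(K-n)^2\le n$. It therefore applies unchanged to any independent positive size with this property, provided $K\le N$ when sampling without replacement. It does not cover sizes that depend on the draws. We also do not claim that the exponent $1/4$ is optimal, since the distance (2) may be smaller than the cost of the nested coupling.

## Appendix.

The Donsker property enters only through the following known fact (van der Vaart and Wellner, 1996, Lemma 2.3.11). For completeness we prove it by a doubling argument in the manner of Fernique (1970), bounding the tail of a sum from below as in Feller (1971, Section VIII.8).

**LEMMA 2.** *If $\mathcal F$ is $F$-Donsker, then $C<\infty$.*

**PROOF OF LEMMA 2.** By weak convergence there are $r>0$ and $m_0$ such that the nonincreasing function

$$q(t)=\sup_{m\ge m_0}\mathbb P\{\|S_m\|>t\sqrt m\}$$

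satisfies $q(r)\le1/6$. Let $t\ge12r$ and $m\ge m_0$, and split $S_{2m}$ into two independent halves. If one half has norm above $\frac32t\sqrt m$ and the other has norm at most $r\sqrt m$, then $\|S_{2m}\|>\frac{17}{12}t\sqrt m>t\sqrt{2m}$. This can happen in two disjoint ways, so

$$2\cdot\tfrac56\cdot q(\tfrac32t)\le q(t).$$

Thus $q(\frac32t)\le\frac35q(t)$ for $t\ge12r$. Since $\frac32\cdot\frac35<1$, the integral $\int_0^\infty q(t)\,dt$ is finite, and it bounds $\mathbb E\|S_m\|/\sqrt m$ for all $m\ge m_0$. For the finitely many smaller $m$, use $\mathbb E\|S_m\|\le\mathbb E\|S_{m+m_0}\|+\mathbb E\|S_{m_0}\|$. □

**PROOF OF THEOREM 1.** We treat both parts at once, with $n=N$ in part 1. By (4), (5) and the Lipschitz property of $H$, the distance in question is at most $\sqrt n\,\mathbb E[\|A_K-A_n\|\mid\mathbf X]$. It suffices to show that

$$\sqrt n\,\mathbb E\|A_K-A_n\|\le5C\,n^{-1/4}. \tag{8}$$

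*Averages of fixed length.* Put $a_m=\mathbb E\|A_m\|$. The indices are exchangeable, so the average of the $Z_{I_j}$ over any $m$ fixed positions has expected norm $a_m$. Since $A_{m+1}$ is the mean of its $m+1$ leave-one-out averages,

$$C\ge a_1\ge a_2\ge\cdots. \tag{9}$$

Now condition on the indices, and split the sum $mA_m$ into first occurrences and repeats. The first occurrences form a sum of at most $m$ independent copies of $Z_1$, whose expected norm is at most $C\sqrt m$. Each repeat adds at most $\mathbb E\|Z_1\|\le C$. Two given draws coincide with probability at most $1/N$, so the expected number of repeats is at most $\binom m2/N\le m^2/(2n)$. Hence

$$m\,a_m\le C\sqrt m+\frac{Cm^2}{2n}. \tag{10}$$

*Two lengths.* Fix a possible value $k\ne n$ of $K$. Put $l=\min(k,n)$, $u=\max(k,n)$, $d=u-l$ and $\varepsilon=d/u\le d/n$. Let $D$ be the average of the $Z_{I_j}$ over $l<j\le u$. Then $A_u-A_l=\varepsilon(D-A_l)$. Writing $D-A_l=(D-A_u)+(A_u-A_l)$ and applying the same relation again gives

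$$A_u-A_l=\varepsilon(D-A_u)+\varepsilon^2(D-A_l). \tag{11}$$

By (9), the two differences on the right have expected norms at most $a_d+a_u\le2a_d$ and $a_d+a_l\le2C$. Together with (10), this yields

$$\mathbb E\|A_k-A_n\|\le\frac{2d\,a_d}{n}+\frac{2Cd^2}{n^2}\le\frac{2C|k-n|^{1/2}}{n}+\frac{3C(k-n)^2}{n^2}. \tag{12}$$

The final bound holds trivially for $k=n$ as well.

*Random length.* Before it is conditioned to be positive, the size has mean $n$ and variance at most $n$. If $p$ is its probability of being zero, then

$$\mathbb E(K-n)^2\le\frac{n-pn^2}{1-p}\le n,$$

and Jensen's inequality gives $\mathbb E|K-n|^{1/2}\le n^{1/4}$. Since $K$ is independent of the data and the indices, we may average (12) over its law:

$$\sqrt n\,\mathbb E\|A_K-A_n\|\le2C\,n^{-1/4}+3C\,n^{-1/2}\le5C\,n^{-1/4}.$$

This proves (8), and hence (6) and (7). The $O_p$ statements follow from Lemma 2 and Markov's inequality. □

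*Measurability.* No measurability condition on the suprema is needed. For each fixed coefficient vector $c$, read $\|\sum_ic_iZ_i\|$ in both proofs as its least measurable majorant. These majorants are almost surely homogeneous and subadditive, and their means and tail probabilities equal the outer ones. On a product space they can be computed from just the coordinates involved (van der Vaart and Wellner, 1996, Section 1.2). Thus relabelling coordinates preserves their laws, and disjoint blocks give independent majorants. The proofs use no other properties of the norm. Finally, $(K,I_1,\ldots,I_{\max(K,n)})$ takes countably many values, so $\sqrt n\,\mathbb E[\|A_K-A_n\|\mid\mathbf X]$ is a countable weighted sum of such majorants. It is therefore a measurable upper bound for the distance, and (6) and (7) hold for outer expectations.
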